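# Splitting DC inequalities: Clarke subdifferentials and Lagrange-type duality

Claude

*Autonomous unpublished manuscript*

## Abstract

The constraint qualifications and critical points of a DC program can change when its constraints are replaced by equivalent ones. We study how far they can be improved by writing a DC function $h$ on $\mathbb R^n$ as a finite maximum of differences $f_j-g_j$ of convex functions. If $h$ is a continuous selection of finitely many $C^2$ functions, this can be done so that, at every point, the active sets $\partial f_j-\partial g_j$ generate exactly the Clarke subdifferential. For an arbitrary DC function it can be done up to an error $\varepsilon$, uniformly on a given compact set, with $O(\varepsilon^{-(n-1)})$ terms. The exponent is optimal in the worst case, and the error cannot always be removed. Hence every piecewise smooth DC program has an equivalent form whose critical points are exactly its Clarke KKT points. We also characterize the feasible sets for which some equivalent finite system with strictly convex $f_j$ has Lagrange-type duality.

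**MSC:** 90C26; 49N15; 49J52

**Keywords:** DC programming; equivalent inequality system; Lagrange-type duality; constraint qualification; Clarke subdifferential

## 1 Introduction

Consider the problem

$$
\text{minimize } h_0(x)\quad\text{subject to } h_i(x)\le 0,\quad i=1,\dots,m, \tag{P}
$$

in which each $h_i=f_i-g_i$ is DC, that is, $f_i,g_i:\mathbb R^n\to\mathbb R$ are convex. Replacing the $g_i$ by affine minorants gives a family of convex programs. The Lagrange-type duality theorems of [1–3] and the standard algorithms both rest on this family, which depends on how (P) is written. Harada and Kuroiwa [1] showed that merging constraints by the identity

$$
\max_i\,(f_i-g_i)=\max_i\Big(f_i+\sum_{j\ne i}g_j\Big)-\sum_j g_j \tag{1}
$$

can either create or destroy the Farkas–Minkowski qualification [4] of these convex programs. It is then natural to ask what the best equivalent system can achieve.

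We approach this question by reading (1) from right to left. A finite family $\Sigma=(f_j,g_j)_{j=1}^N$ of pairs of convex functions *represents* $h$ if $h=\max_j(f_j-g_j)$ on $\mathbb R^n$. The multiplier rule of this system is governed by the set

$$
M_\Sigma(x)=\operatorname{co}\bigcup_{j\in J_\Sigma(x)}\big(\partial f_j(x)-\partial g_j(x)\big),\qquad J_\Sigma(x)=\{j\mid f_j(x)-g_j(x)=h(x)\}.
$$

This set always contains the Clarke subdifferential $\partial_Ch(x)$ [5]. The excess produces spurious critical points and failures of duality, and it may be present for every single decomposition $h=f-g$ (Example 1). We prove that splitting into finitely many inequalities removes it.

- For piecewise smooth $h$, one representation has $M_\Sigma=\partial_Ch$ everywhere (Theorem 2).
- For every DC function, one representation is within $\varepsilon$ of $\partial_Ch$ at all points of a given compact set (Theorem 3). The bound on the number of inequalities has optimal order, and $\varepsilon=0$ is impossible in general (Theorem 4).
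- Among systems with strictly convex $f_j$, we obtain necessary and sufficient conditions for some equivalent system to have Lagrange-type duality. Theorem 5 keeps $h$ fixed and assumes that it is piecewise smooth or has a bounded zero set. Theorem 6 fixes only the feasible set, which may be any nonempty closed set.

The gap between $\partial f-\partial g$ and $\partial_C(f-g)$ is a classical topic in quasidifferential calculus [6]. For piecewise affine $f$ and $g$, Tian and So [7] characterized when it vanishes. Pavlica [8] constructed a $C^1$ DC function for which every decomposition has a gap. These results concern one pair $(f,g)$. Other work reaches directional stationarity, a stronger property than Clarke's, by modifying the algorithm [9, 10]. Here the algorithm is unchanged and the system is modified. We know of no earlier result giving a finite representation that is exact, or uniformly almost exact, at all points for these classes of functions.

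The proof of Theorem 2 starts from the max–min representation of piecewise affine functions, in the form given by Ovchinnikov [11]. It also uses essentially active indices [12] and Asplund's function [13]. Lemma 2 is a Brøndsted–Rockafellar type argument [14]. Related links between regular sublevel sets of DC functions and DC boundaries appear in [15].

Section 2 collects the tools. Section 3 contains the results, their proofs and an example, and Section 4 concludes. Four lemmas are proved in the Appendix.

## 2 Notations and preliminaries

We write $\mathbb B$ for the closed Euclidean unit ball, $d_A$ for the distance to $A$, $s_A$ for the support function of $A$, and $f^*$ for the conjugate of $f$. Smooth means $C^\infty$. We use the standard calculus of $\partial_C$ from [5, Chapter 2]. In particular, if $\Sigma$ represents $h$, then

$$
\partial_Ch(x)\subseteq M_\Sigma(x)\qquad(x\in\mathbb R^n). \tag{2}
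$$

A continuous function $h:\mathbb R^n\to\mathbb R$ is *piecewise smooth with $r$ pieces* if $h(x)\in\{p_1(x),\dots,p_r(x)\}$ for all $x$, where each $p_k$ is a difference of two differentiable convex functions on $\mathbb R^n$. By (F2) below, $C^2$ pieces are allowed. The class therefore contains every function built from $C^2$ functions by finitely many sums, products, maxima and minima.

We call $u$ *semiconvex* if each point has a neighborhood on which $u+c|\cdot|^2$ is convex for some $c$. In that case we write $\partial u$ for $\partial_Cu$. The following facts are standard.

**(F1)** Semiconvexity is preserved by sums, finite maxima, multiplication by a smooth $\chi\ge0$, and composition with smooth maps. This follows from the local description of $u$ as a maximum of a compact family of quadratics [16, Theorem 10.33]. Moreover, $\partial(\chi u)\subseteq\chi\,\partial u+u\nabla\chi$.

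**(F2)** Finitely many semiconvex functions on $\mathbb R^n$ become strongly convex after adding one smooth function. Take $\psi(|x|^2)$ with $\psi$ convex and $\psi'$ sufficiently large. The addition changes neither $u-v$ nor $\partial u-\partial v$.

**(F3)** Let $Z$ be closed, and let $\gamma\ge0$ be bounded away from zero on each compact subset of $\mathbb R^n\setminus Z$. Then there is a smooth $\theta$ with zero set $Z$ and $0\le\theta\le\gamma$. Take a series of bump functions with small coefficients.

**(F4)** Let $H$ be DC near a zero $x$, and suppose that every element of $\partial_CH(x)$ has negative last coordinate. Then, near $x$, $\{H\le0\}=\{(u,t)\mid t\ge\varphi(u)\}$ with $\varphi$ DC. Indeed, $(u,t)\mapsto(u,H(u,t))$ is locally bi-Lipschitz, and a locally bi-Lipschitz, locally DC bijection between open subsets of $\mathbb R^n$ has a locally DC inverse [17, Theorem 5.2].

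Let $\Sigma$ represent $h$, and suppose that $S=\{h\le0\}$ is nonempty. Put

$$
D=\bigcup_{x\in S}\prod_{j=1}^N\partial g_j(x),\qquad \phi_j^y=f_j-\langle\cdot,y_j\rangle+g_j^*(y_j)\quad(y\in D).
$$

The qualification of [1, 3] is

$$
\operatorname{cone}\operatorname{co}\bigcup_{j=1}^N\big(\operatorname{epi}f_j^*-(y_j,g_j^*(y_j))\big)+\{0\}\times[0,\infty)\ \text{ is closed for every }y\in D. \tag{CQ}
$$

We say that $\Sigma$ has *Lagrange-type duality* if, for all convex $f_0,g_0:\mathbb R^n\to\mathbb R$ and with $D_0=\bigcup_{x\in S}\partial g_0(x)$,

$$
\inf_S(f_0-g_0)=\inf_{(y_0,y)\in D_0\times D}\ \max_{\lambda\ge0}\ \inf_{x\in\mathbb R^n}\Big\{f_0(x)-\langle x,y_0\rangle+g_0^*(y_0)+\sum_j\lambda_j\phi_j^y(x)\Big\},
$$

the maximum being attained for every $(y_0,y)$.

**Theorem 1** (Harada, Kuroiwa [3]; see [1, Theorem 2]) *Condition* (CQ) *implies Lagrange-type duality.*

## 3 Main results

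By (2), no representation can do better than the Clarke subdifferential. The first two theorems show that this bound can be reached or approached.

**Theorem 2** *Let $h$ be piecewise smooth with $r$ pieces. Then $h$ has a representation $\Sigma$ by at most $2^r$ pairs of strongly convex functions such that*

$$
M_\Sigma(x)=\partial_Ch(x)\qquad\text{for all }x\in\mathbb R^n.
$$

**Theorem 3** *Let $h=f-g$ with $f,g:\mathbb R^n\to\mathbb R$ convex. Let $X$ be a closed set on which $\operatorname{diam}\partial f(x)\le\Lambda<\infty$, and let $\varepsilon>0$. Then $h$ has a representation $\Sigma$ by at most $C_n(1+\Lambda/\varepsilon)^{n-1}$ pairs of strongly convex functions such that*

$$
\partial_Ch(x)\subseteq M_\Sigma(x)\subseteq\partial_Ch(x)+\varepsilon\mathbb B\qquad\text{for all }x\in X.
$$

*The constant $C_n$ depends only on $n$.*

A suitable $\Lambda$ exists for every compact $X$, and for $X=\mathbb R^n$ when $f$ is Lipschitz. The approximation is at the point $x$ itself, although $\partial_Ch$ is in general discontinuous. The next theorem shows that Theorem 3 is sharp.

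**Theorem 4**

(a) *The middle eigenvalue of a real symmetric $3\times3$ matrix is a DC function, and none of its representations satisfies $M_\Sigma(0)=\partial_Ch(0)$.*

(b) *For $n\ge2$ and $0<\varepsilon\le1/2$ there is a polytope $P\subset\mathbb R^n$ with the following property. Every representation of $h=|\cdot|-s_P$ with $M_\Sigma(0)\subseteq\partial_Ch(0)+\varepsilon\mathbb B$ has at least $(4\varepsilon)^{-(n-1)}$ pairs. Here $\Lambda=2$.*

We now turn to duality. A zero $x$ of $h$ is called *sharp* if $h'(x;d)>0$ for all $d\ne0$. Such a zero is an isolated point of $\{h\le0\}$.

**Theorem 5** *Let $h$ be DC with $\{h\le0\}\ne\emptyset$. Assume that $h$ is piecewise smooth or that $\{h=0\}$ is bounded. The following are equivalent:*

(i) *every zero $x$ of $h$ is sharp or satisfies $0\notin\partial_Ch(x)$;*

(ii) *some representation of $h$ with strictly convex $f_j$ satisfies* (CQ)*;*

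(iii) *some representation of $h$ with strictly convex $f_j$ has Lagrange-type duality.*

**Theorem 6** *For a nonempty closed set $S\subseteq\mathbb R^n$ the following are equivalent:*

(i) *$S$ is the solution set of a finite DC system that has strictly convex $f_j$ and Lagrange-type duality;*

(ii) *near each of its boundary points, $S$ is either a single point or, in suitable orthonormal coordinates, the epigraph of a DC function;*

(iii) *$S=\{F-G\le0\}$ for one pair of strongly convex functions satisfying* (CQ)*.*

**Remark 1** Strict convexity can always be arranged by adding $|\cdot|^2$ to both components, as is customary in DC algorithms. It is nevertheless a real restriction in Theorems 5 and 6. The polyhedral inequality $|x_2|\le0$ in $\mathbb R^2$ satisfies (CQ), and it loses (CQ) under this addition. We do not classify such flat cases.

The proofs use four lemmas. For the first, let $h$ be piecewise smooth with pieces $p_k$. Choose a differentiable convex $w$ such that all $w\pm p_k$ are convex, for instance the sum of all their convex components. Put

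$$
\Delta(z,x)=w(z)-w(x)-\langle\nabla w(x),z-x\rangle,\qquad A_k=\operatorname{cl}\operatorname{int}\{h=p_k\}.
$$

The finitely many closed sets $\{h=p_k\}$ cover $\mathbb R^n$, so the union of their interiors is dense. Hence the $A_k$ cover $\mathbb R^n$. Discard the indices with $A_k=\emptyset$, and put $I(x)=\{k\mid p_k(x)\ge h(x)\}$.

**Lemma 1** *For all $x,z\in\mathbb R^n$ there is $k\in I(x)$ such that $A_k$ meets the segment $[x,z]$ and $p_k(z)\le h(z)+2\Delta(z,x)$.*

For the next two lemmas, let $h=f-g$ and $\delta>0$, and let $Q$ be a closed ball of radius $\delta$ that meets $\operatorname{dom}f^*$. Define

$$
f_Q(z)=\max_{a\in Q}\{\langle a,z\rangle-f^*(a)\}.
$$

This function is finite and convex, $f_Q\le f$, and $\partial f_Q(z)\subseteq Q$. Moreover, $f_Q(z)=f(z)$ exactly when $Q$ meets $\partial f(z)$. We define $g_R$ in the same way.

**Lemma 2** *Suppose that $f_Q(x)=f(x)$. For every $z$ sufficiently near $x$ there is $b\in Q-\partial_Ch(x)+2\delta\mathbb B$ such that $\langle b,z\rangle-g^*(b)\ge f_Q(z)-h(z)$.*

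**Lemma 3** *Let $V$ be nonempty and compact, and let $A=\{x\in V\mid Q\cap\partial f(x)\ne\emptyset\}$. There are semiconvex $u,v:\mathbb R^n\to\mathbb R$ such that $u-v=h$ on $A$, $u-v<h$ on $V\setminus A$, and*

$$
\partial u(x)-\partial v(x)\subseteq\partial_Ch(x)+6\delta\mathbb B\qquad(x\in A).
$$

**Lemma 4** *Let $\Sigma$ represent $h$, with all $f_j$ strictly convex and $\{h\le0\}\ne\emptyset$. Then* (CQ)*, Lagrange-type duality and the following condition are equivalent:*

$$
\text{every zero } x \text{ of } h \text{ is sharp or satisfies } 0\notin M_\Sigma(x). \tag{R}
$$

*Proof of Theorem 2* Let $I$ range over the values of the map $x\mapsto I(x)$, and put $E_I=\{x\mid I(x)=I\}$. Define $W=2w+2|\cdot|^2$ and

$$
W_I(z)=\sup_{x\in E_I}\{W(x)+\langle\nabla W(x),z-x\rangle\}.
$$

Then $W_I$ is convex, $W_I\le W$, and

$$
W(z)-W_I(z)=\inf_{x\in E_I}\{2\Delta(z,x)+2|z-x|^2\}. \tag{3}
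$$

The function $|\cdot|^2-d_{A_k}^2=\sup_{a\in A_k}(2\langle a,\cdot\rangle-|a|^2)$ is convex. Hence

$$
f_I=W_I+w+|\cdot|^2,\qquad g_I=W+\max_{k\in I}\big(w-p_k+|\cdot|^2-d_{A_k}^2\big)
$$

are strongly convex, and

$$
f_I-g_I=\min_{k\in I}\big(p_k+d_{A_k}^2\big)-(W-W_I).
$$

For $x\in E_I$ and any $z$, Lemma 1 gives

$$
\min_{k\in I}\big(p_k+d_{A_k}^2\big)(z)\le h(z)+2\Delta(z,x)+|z-x|^2.
$$

Together with (3), this yields $f_I-g_I\le h-d_{E_I}^2$. On $\operatorname{cl}E_I$ we have $W_I=W$ and $p_k\ge h$ for all $k\in I$, so $f_I-g_I\ge h$ there. Thus the pairs $(f_I,g_I)$ represent $h$, and the pair with index $I$ is active exactly on $\operatorname{cl}E_I$.

Let $x\in\operatorname{cl}E_I$. Since $W_I\le W$ with equality at $x$, we have $\partial W_I(x)=\{\nabla W(x)\}$. If $k$ attains the maximum in $g_I(x)$, then $p_k(x)+d_{A_k}^2(x)=h(x)\le p_k(x)$, so $x\in A_k$. For such $k$, the same touching argument gives $\partial(|\cdot|^2-d_{A_k}^2)(x)=\{2x\}$. Therefore

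$$
\partial f_I(x)-\partial g_I(x)\subseteq\operatorname{co}\{\nabla p_k(x)\mid x\in A_k\}.
$$

Each $p_k$ is $C^1$, and each $x\in A_k$ is a limit of points near which $h=p_k$. So $\nabla p_k(x)\in\partial_Ch(x)$. This proves $M_\Sigma(x)\subseteq\partial_Ch(x)$, and (2) gives equality. □

*Proof of Theorem 3* Put $\delta=\varepsilon/6$. A sphere of radius $\Lambda+\delta$ has a $\delta/2$-net of $L$ points, where $L\le C_n'(1+\Lambda/\delta)^{n-1}$. We first construct $L$ pairs near each point and then glue them.

Let $x_0\in X$ and $P=\partial f(x_0)$. Choose a bounded open neighborhood $O$ of $x_0$ on which $\partial f(z)\subseteq P+\frac\delta2\mathbb B$. By monotonicity, $\partial f(z)$ misses $\operatorname{int}P$ when $z\ne x_0$. Hence, for every $z\in O$, the set $\partial f(z)$ meets $\operatorname{bd}P+\frac\delta2\mathbb B$.

The metric projection onto $P$ is nonexpansive. It maps a sphere of radius $\Lambda+\delta$ centered in $P$ onto $\operatorname{bd}P$. So $\operatorname{bd}P+\frac\delta2\mathbb B$ is covered by $L$ balls of radius $\delta$ centered in $P$. Apply Lemma 3 to each ball, with $V=\operatorname{cl}O$. We obtain semiconvex pairs $(u_i,v_i)$, $i=1,\dots,L$, such that $\max_i(u_i-v_i)=h$ on $O$ and

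$$
\partial u_i(x)-\partial v_i(x)\subseteq\partial_Ch(x)+\varepsilon\mathbb B\quad\text{if } x\in O\cap X \text{ and } u_i(x)-v_i(x)=h(x). \tag{4}
$$

For $x_0\notin X$, choose a bounded open neighborhood $O$ disjoint from $X$, and take $L$ copies of $(f,g)$.

Every open cover of $\mathbb R^n$ has a locally finite open refinement $\mathcal U_0\cup\dots\cup\mathcal U_n$ in which each family $\mathcal U_c$ consists of pairwise disjoint sets [18]. Take such a refinement of the cover by the sets $O$. Each member $U$ inherits pairs $(u_{U,i},v_{U,i})$ from one set $O$ containing it.

Choose smooth $\chi_U$ with values in $[0,1]$ and compact support in $U$, such that the sets $\{\chi_U=1\}$ cover $\mathbb R^n$. Choose also a smooth function $\eta<h$. For $0\le c\le n$ and $1\le i\le L$, put

$$
u_{c,i}=\sum_{U\in\mathcal U_c}\chi_Uu_{U,i}+\Big(1-\sum_{U\in\mathcal U_c}\chi_U\Big)\eta,\qquad v_{c,i}=\sum_{U\in\mathcal U_c}\chi_Uv_{U,i}.
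$$

These functions are semiconvex by (F1), and $u_{c,i}-v_{c,i}\le h$. Equality holds at $x$ exactly when some $U\in\mathcal U_c$ satisfies $\chi_U(x)=1$ and $u_{U,i}(x)-v_{U,i}(x)=h(x)$. In particular, $\max_{c,i}(u_{c,i}-v_{c,i})=h$.

At a point of equality, $\nabla\chi_U(x)=0$, and the other cutoffs of $\mathcal U_c$ vanish near $x$. Hence $\partial u_{c,i}(x)\subseteq\partial u_{U,i}(x)$ and $\partial v_{c,i}(x)\subseteq\partial v_{U,i}(x)$. By (F2), we may make all $(n+1)L$ pairs strongly convex. The conclusion follows from (2), (4) and the convexity of $\partial_Ch(x)+\varepsilon\mathbb B$. □

*Proof of Theorem 4* In both parts $h$ is positively homogeneous. If $\Sigma$ represents $h$, put $A_j=\partial f_j(0)$ and $B_j=\partial g_j(0)$. Taking directional derivatives at $0$ gives

$$
h=\max_{j\in J_\Sigma(0)}(s_{A_j}-s_{B_j}),\qquad A_j-B_j\subseteq M_\Sigma(0)\quad(j\in J_\Sigma(0)). \tag{5}
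$$

(a) Use the trace inner product, and let $\lambda_1\ge\lambda_2\ge\lambda_3$ be the eigenvalues. The function $h=\lambda_2=(\lambda_1+\lambda_2)-\lambda_1$ is DC and $1$-Lipschitz. Suppose that $M_\Sigma(0)=\partial_Ch(0)$. By (5), there are compact convex sets $A,B$ with $A-B\subseteq\mathbb B$ such that $s_A-s_B=h$ on a nonempty open set $\Omega$ of matrices with simple eigenvalues.

On $\Omega$, the function $h$ is smooth. Its gradient is $\nu(T)=e_2e_2^{\mathsf T}$, where $e_1,e_2,e_3$ are unit eigenvectors of $T$. In particular $|\nu(T)|=1$.

Let $T,T'\in\Omega$, $a\in\partial s_A(T)$ and $a'\in\partial s_A(T')$, and write $\nu=\nu(T)$, $\nu'=\nu(T')$. Then $a-\nu$ and $a'-\nu'$ belong to $B$. Hence $|a-a'+\nu'|\le1$ and $|a'-a+\nu|\le1$. Squaring and adding, we get

$$
|a-a'|^2\le\langle a-a',\nu-\nu'\rangle. \tag{6}
$$

Thus $\nabla s_A=\alpha\circ\nu$ on $\Omega$ for a $1$-Lipschitz map $\alpha$ on $\nu(\Omega)$. The set $\nu(\Omega)$ is open in the surface of rank-one orthogonal projections, on which the rotations act transitively. By Rademacher's theorem, $\alpha$ is differentiable at some $\nu_0=\nu(T)$ with $T\in\Omega$.

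The tangent plane at $\nu_0$ is spanned by $Y_i=e_ie_2^{\mathsf T}+e_2e_i^{\mathsf T}$ for $i=1,3$. First-order perturbation of the eigenvector gives

$$
\nu(T+tY_i)=\nu_0+\frac{t}{\lambda_2-\lambda_i}\,Y_i+o(t).
$$

Take $T'=T+tY_1$ with $t\downarrow0$. Monotonicity of $\nabla s_A$ gives $\langle a'-a,Y_1\rangle\ge0$. Since $\lambda_2<\lambda_1$ and $a'-a=O(t)$, the right side of (6) is at most $o(t^2)$. Hence $D\alpha(\nu_0)Y_1=0$.

A small rotation of $T$ about $e_2$ keeps it in $\Omega$ and fixes $\nu_0$. It replaces $Y_1$ by $Y_1\cos\beta+Y_3\sin\beta$. The same argument then shows that $D\alpha(\nu_0)=0$. Consequently, $\nabla s_B=\alpha\circ\nu-\nu$ has derivative $-Y_3/(\lambda_2-\lambda_3)$ at $T$ in the direction $Y_3$. This contradicts the monotonicity of $\nabla s_B$.

(b) Let $P$ be the convex hull of a finite $\varepsilon$-net of the unit sphere. Then $P\supseteq\frac12\mathbb B$. For almost every $x$ we have $\nabla h(x)=x/|x|-u$, where $u$ is the net point nearest to $x/|x|$. So $h$ is $\varepsilon$-Lipschitz. By (5) and the assumption on $\Sigma$, each $B_j$ with $j\in J_\Sigma(0)$ lies in a ball of radius $2\varepsilon$.

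Let $\xi$ be the outer unit normal of a facet of $P$, and choose $j$ attaining the maximum in (5) at $\xi$. Then $s_{A_j}+s_P\le s_{B_j}+|\cdot|$, with equality at $\xi$. Hence

$$
\partial s_{A_j}(\xi)+\partial s_P(\xi)\subseteq\partial s_{B_j}(\xi)+\xi.
$$

So the face of $B_j$ with normal $\xi$ contains a translate of that facet. Surface area is monotone under inclusion of compact convex sets, with flat sets counted on both sides [19]. Summing over the facets gives

$$
2^{-(n-1)}\operatorname{area}(\mathbb B)\le\operatorname{area}(P)\le\sum_{j\in J_\Sigma(0)}\operatorname{area}(B_j)\le N(2\varepsilon)^{n-1}\operatorname{area}(\mathbb B).
$$

This is the required bound on $N$. □

*Proof of Theorem 5* By Lemma 4 and (2), conditions (ii) and (iii) are equivalent and imply (i). Assume (i). If $h$ is piecewise smooth, the representation in Theorem 2 satisfies (R).

Otherwise $X=\{h=0\}$ is compact. Sharp zeros are isolated in $X$, so the remaining zeros form a compact set. On that set the lower semicontinuous function $x\mapsto\operatorname{dist}(0,\partial_Ch(x))$ is positive, and so exceeds some $\varepsilon>0$. The representation in Theorem 3 then satisfies (R). In both cases Lemma 4 gives (ii). □

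*Proof of Theorem 6* Theorem 1 shows that (iii) implies (i). Assume (i), and let $h$ be the maximum of the constraint functions. Each boundary point $x$ of $S$ is a zero of $h$. By Lemma 4 and (2), either $x$ is isolated in $S$ or $0\notin\partial_Ch(x)$. In the second case, separation and (F4) give the epigraph in (ii).

Assume (ii), and let $\Gamma$ be the closed set of boundary points that are not isolated in $S$. Near a point of $\Gamma$, write $S=\{H\le0\}$ with $H(u,t)=\varphi(u)-t$. For $x\in\Gamma$ in this chart, put

$$
C(x)=\{d\mid\langle\xi,d\rangle<0\text{ for all }\xi\in\partial_CH(x)\}.
$$

This is the interior of the Clarke tangent cone to $S$ at $x$ [5, Theorem 2.4.9], so it does not depend on the chart. It is convex and contains the direction of the $t$-axis. A partition of unity therefore gives a smooth vector field $e$ with $e(x)\in C(x)$ on $\Gamma$.

Near a point of $\Gamma$, choose new smooth coordinates $(u,t)$ in which $e=\partial/\partial t$. By (F1), $H$ is locally DC in these coordinates, and (F4) applies. So on an open neighborhood $O$ of the point,

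$$
S\cap O=\{\alpha_O-\beta_O\le0\},\qquad\alpha_O=\varphi_1(u)-t,\quad\beta_O=\varphi_2(u),
$$

with $\varphi_1,\varphi_2$ convex. In the original variables $\alpha_O$ and $\beta_O$ are semiconvex. Their subgradients have inner product $-1$ and $0$, respectively, with $e$.

Complete these sets $O$ to an open cover of $\mathbb R^n$ as follows, always with $\beta_O=0$:

- on $O=\operatorname{int}S$, take $\alpha_O=-1$;
- on $O=\mathbb R^n\setminus S$, take $\alpha_O=1$;
- for each isolated point $x$ of $S$, take a ball $O$ with $O\cap S=\{x\}$, and $\alpha_O=|\cdot-x|$.

Every $\alpha_O-\beta_O$ is negative on $\operatorname{int}S$, zero on $\operatorname{bd}S$ and positive outside $S$, within its domain. Let $(\chi_O)$ be a subordinate smooth partition of unity, and put $F=\sum\chi_O\alpha_O$ and $G=\sum\chi_O\beta_O$. Then $S=\{F-G\le0\}$, and the zero set of $F-G$ is $\operatorname{bd}S$.

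An isolated point of $S$ lies in only one member of the cover, so it is a sharp zero. At $x\in\Gamma$, (F1) gives

$$
\partial F(x)-\partial G(x)\subseteq\sum_O\chi_O(x)\big(\partial\alpha_O(x)-\partial\beta_O(x)\big)+\sum_O(\alpha_O-\beta_O)(x)\nabla\chi_O(x).
$$

The last sum is zero. So every element of the left side has inner product $-1$ with $e(x)$, and (R) holds. Now (F2) and Lemma 4 give (iii). □

We next apply Theorems 2 and 3 to (P). Let $\Sigma_i=(f_{ij},g_{ij})_j$ represent $h_i$ for $i=0,\dots,m$. Then (P) is equivalent to

$$
\begin{aligned}
&\text{minimize } t\\
&\text{subject to } f_{0j}(x)-t-g_{0j}(x)\le0,\qquad f_{ij}(x)-g_{ij}(x)\le0\quad(i\ge1),\quad\text{for all } j.
\end{aligned}\tag{P$'$}
$$

Linearizing all $g_{ij}$ at $x$, with some choice of subgradients, gives a convex program. A feasible point $(x,t)$ is *critical* if it is a KKT point of one such program. The convex–concave procedure [20] solves these programs successively, linearizing at the current iterate.

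A feasible point $x$ of (P) is a *Clarke KKT point* if there are $\lambda_i\ge0$ with $\lambda_ih_i(x)=0$ and

$$
0\in\partial_Ch_0(x)+\sum_{i=1}^m\lambda_i\partial_Ch_i(x). \tag{7}
$$

**Corollary 1**

(a) *If all $h_i$ are piecewise smooth, the $\Sigma_i$ can be chosen so that the critical points of* (P′) *are exactly the points $(x,h_0(x))$ with $x$ a Clarke KKT point of* (P)*.*

(b) *If the $h_i$ are arbitrary DC functions, the feasible set of* (P) *is compact and $\varepsilon>0$, the $\Sigma_i$ can be chosen so that every critical point satisfies* (7) *up to a vector of norm at most $\varepsilon(1+\sum_i\lambda_i)$.*

(c) *Suppose also that $0\notin\operatorname{co}\bigcup\{\partial_Ch_i(x)\mid i\ge1,\ h_i(x)=0\}$ at every feasible $x$, and in case* (b) *that $\varepsilon$ is small enough. Then every cluster point of the convex–concave procedure for* (P′) *is critical, for any feasible start and any choice of subgradients.*

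*Proof* Summing the multipliers over $j$ shows that a feasible $(x,t)$ is critical exactly when $t=h_0(x)$ and (7) holds with $M_{\Sigma_i}(x)$ in place of $\partial_Ch_i(x)$. Theorems 2 and 3 give (a) and (b).

In (c), the hypothesis remains true with $M_{\Sigma_i}$ in place of $\partial_Ch_i$. In case (b) this follows from compactness and upper semicontinuity. Hence every linearization at a feasible point satisfies Slater's condition. The subproblems are solvable by strong convexity, the iterates $(x^k,t^k)$ are feasible, and $t^k$ is nonincreasing.

Let a subsequence converge to $(\bar x,\bar t)$, with the chosen subgradients also converging. Then $t^k\ge\bar t$ for all $k$. If $(\bar x,\bar t)$ did not solve the limiting convex program, that program would have a strictly feasible point with $t<\bar t$. This point would be feasible for the $k$th subproblem for large $k$ in the subsequence, giving $t^{k+1}<\bar t$. So $(\bar x,\bar t)$ solves the limiting program, and Slater's condition provides multipliers. □

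The following example shows that changing the decomposition cannot replace splitting.

**Example 1** On $\mathbb R^2$, let $h(x)=\min\{|x_1|,|x_2|\}-\frac32x_1$, and put $K=\operatorname{co}\{(\pm1,0),(0,\pm1)\}$. Then $\partial_Ch(x)\subseteq K-(\frac32,0)$ for all $x$, and this set does not contain $0$.

Let $h=f-g$ be any decomposition. Since $\min\{|x_1|,|x_2|\}=\|x\|_1-\|x\|_\infty$, we can define

$$
c(x)=f'(0;x)+\tfrac32x_1-\|x\|_1=g'(0;x)-\|x\|_\infty .
$$

The first expression is locally convex off the axes, and the second is locally convex off the diagonals. By continuity $c$ is convex, say $c=s_C$. Therefore

$$
\partial f(0)=C+[-1,1]^2-(\tfrac32,0),\qquad\partial g(0)=C+K.
$$

Both sets contain $C+(-\frac12,0)$. So the origin is a spurious critical point of every decomposition. By Lemma 4, no decomposition with strictly convex $f$ has Lagrange-type duality.

In contrast, the four pairs

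$$
f_\sigma=|x|^2-\tfrac32x_1,\qquad g_\sigma=|x|^2+\max\{-\sigma_1x_1,-\sigma_2x_2\}\qquad(\sigma\in\{\pm1\}^2)
$$

represent $h$ and satisfy $M_\Sigma(x)\subseteq K-(\frac32,0)$ everywhere. This system has Lagrange-type duality.

**Remark 2** Merging constraints by (1) can only enlarge $M_\Sigma(x)$. By Lemma 4, it therefore never creates (CQ) when all $f_j$ are strictly convex, whereas splitting can. When one inequality is wanted, Theorem 6 supplies it by changing the constraint function while keeping the feasible set.

## 4 Conclusions

The Clarke subdifferential is the exact limit of what the DC multiplier rule can achieve over all finite representations of a DC function. One representation reaches this limit everywhere in the piecewise smooth case. In general it can be approached uniformly on compact sets, with a number of inequalities of optimal worst-case order. For systems with strictly convex $f_j$, Theorem 6 describes all feasible sets on which an equivalent finite system has Lagrange-type duality.

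These are existence results, and we make no claim of computational efficiency. Theorem 4(b) shows that the number of inequalities can be exponential in $n$. The corresponding classification without strict convexity is left open.

## Appendix

*Proof of Lemma 1* Put $x_s=x+s(z-x)$. If $l\notin I(x)$, then $x$ does not belong to the closed set $A_l$. So the closed set

$$
\Big\{s\in[0,1]\ \Big|\ x_s\in\bigcup_{k\in I(x)}A_k\Big\}
$$

contains all small $s$. Let $s_0>0$ be its maximum, and choose $k\in I(x)$ with $x_{s_0}\in A_k$. For $0<s\le1$ and a function $p$, define

$$
[p](s)=\frac{p(x_s)-h(x)}{s},\qquad\pi(s)=\frac{w(x_s)-w(x)}{s}.
$$

Convexity of $w$ gives $\pi(1)-\pi(s_0)\le\Delta(z,x)$.

Since $p_k-w$ is concave and $p_k(x)\ge h(x)$, the function $[p_k]-\pi$ is nonincreasing. For $l\notin I(x)$, the function $p_l+w$ is convex and $p_l(x)<h(x)$, so $[p_l]+\pi$ is nondecreasing.

On $(s_0,1]$, the function $[h]+\pi$ is a continuous selection of the finitely many continuous functions $[p_l]+\pi$ with $l\notin I(x)$. Its upper right Dini derivative is thus nonnegative on $(s_0,1)$, and it is nondecreasing on $[s_0,1]$. Since $[p_k](s_0)=[h](s_0)$, we obtain

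$$
p_k(z)-h(z)=[p_k](1)-[h](1)\le2\big(\pi(1)-\pi(s_0)\big)\le2\Delta(z,x).\qquad\square
$$

*Proof of Lemma 2* Put $K=\partial_Ch(x)$ and $K'=K+2\delta\mathbb B$. By upper semicontinuity and the mean value theorem [5, Theorem 2.3.7], there is $\rho>0$ such that

$$
h(v)-h(z)\le s_K(v-z)+\delta|v-z|\qquad(v,z\in x+2\rho\mathbb B).
$$

Let $z$ be so near $x$ that $|z-x|\le\rho$ and $f(z)-f_Q(z)<\delta\rho$. Choose $a\in Q$ such that $\ell=\langle a,\cdot\rangle-f^*(a)$ satisfies $\ell(z)=f_Q(z)$. Consider the convex function

$$
\Phi(v)=g(v)-\ell(v)+s_{K'}(v-z).
$$

Since $\ell\le f$, we have $\Phi(v)\ge-h(z)+\delta|v-z|$ on $z+\rho\mathbb B$. On the other hand, $\Phi(z)<-h(z)+\delta\rho$. So $\Phi$ attains its minimum over this ball at an interior point $v$.

Hence there is $\xi\in K'$ with $\langle\xi,v-z\rangle=s_{K'}(v-z)$ and $b:=a-\xi\in\partial g(v)$. For this $b$,

$$
\langle b,z\rangle-g^*(b)=g(v)+\langle b,z-v\rangle=\Phi(v)+\ell(z)\ge f_Q(z)-h(z).\qquad\square
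$$

*Proof of Lemma 3* The set $A=\{x\in V\mid f_Q(x)=f(x)\}$ is compact. Put $Y(x)=Q-\partial_Ch(x)+2\delta\mathbb B$. Cover the bounded set

$$
\operatorname{dom}g^*\cap\bigcup_{x\in V}\big(Y(x)\cup\partial g(x)\big)
$$

by finitely many closed balls $R_k$ of radius $\delta$, each meeting $\operatorname{dom}g^*$. Define

$$
p_k=f_Q-g_{R_k},\qquad Z_k=\{x\in A\mid R_k\cap Y(x)\ne\emptyset\},\qquad\rho_k=\min\{1,d_{Z_k}\},
$$

with $\rho_k=1$ if $Z_k$ is empty. The sets $Z_k$ are closed, because $\partial_Ch$ has closed graph and is locally bounded. Since $Q$ and $R_k$ have diameter $2\delta$,

$$
Q-R_k\subseteq\partial_Ch(x)+6\delta\mathbb B\qquad(x\in Z_k). \tag{8}
$$

For $z\in V$, some $R_k$ meets $\partial g(z)$, and then $p_k(z)\le h(z)$. So we may define

$$
\mu(z)=\min\{\rho_k(z)\mid p_k(z)\le h(z)\}.
$$

Let $x\in A$, and let $z\in V$ be near $x$. The vector $b$ from Lemma 2 lies in some $R_k$. For this $k$ we have $x\in Z_k$ and $p_k(z)\le h(z)$. Thus

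$$
\mu(z)\le|z-x|\quad\text{for all } z\in V \text{ sufficiently near } x\in A. \tag{9}
$$

Choose a smooth $\omega\ge0$ with zero set $A$, and put

$$
c(t)=\inf\big(\{1\}\cup\{\omega(z)\mid z\in V,\ \mu(z)\ge t\}\big)\qquad(t\ge0).
$$

This function is nondecreasing, and $c(\mu(z))\le\omega(z)$ on $V$. It is positive for $t>0$. Otherwise points with $\mu\ge t$ would accumulate at a point of $A$, contrary to (9).

By (F3), choose smooth $\theta_k$ with zero set $Z_k$ and $0\le\theta_k\le\frac12c(\rho_k)$. Put

$$
u=f_Q-\omega,\qquad v=\max_k(g_{R_k}-\theta_k).
$$

Both functions are semiconvex. Using an index that attains $\mu(z)$, we find

$$
u(z)-v(z)=\min_k\big(p_k(z)+\theta_k(z)\big)-\omega(z)\le h(z)-\tfrac12\omega(z)\qquad(z\in V).
$$

In particular, $u-v<h$ on $V\setminus A$.

At $x\in A$ we have $p_k(x)\ge h(x)$ for all $k$, so $u(x)-v(x)=h(x)$. An index attaining $v(x)$ must therefore satisfy $\theta_k(x)=0$. For such $k$ we have $x\in Z_k$ and $\nabla\theta_k(x)=0$. Also $\nabla\omega(x)=0$. Hence

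$$
\partial u(x)\subseteq Q,\qquad\partial v(x)\subseteq\operatorname{co}\bigcup\{R_k\mid x\in Z_k\},
$$

and (8) gives the required inclusion. □

*Proof of Lemma 4* For $x\in S$, put $Y=\prod_j\partial g_j(x)$, and for $y\in Y$ put $\phi^y=\max_j\phi_j^y$. Then $\phi^y\ge h$ and $\phi^y(x)=h(x)$. Moreover,

$$
\partial\phi^y(x)=\operatorname{co}\bigcup_{j\in J_\Sigma(x)}\big(\partial f_j(x)-y_j\big),\qquad M_\Sigma(x)=\bigcup_{y\in Y}\partial\phi^y(x). \tag{10}
$$

By the formula for the conjugate of a finite maximum [1, (5)], the set in (CQ) is

$$
\mathcal K=\operatorname{cone}\operatorname{epi}(\phi^y)^*+\{0\}\times[0,\infty).
$$

Assume (R). If $h(x)<0$ or $0\notin M_\Sigma(x)$, then $\phi^y(z)<0$ for some $z$. In this case $r-\langle a,z\rangle\ge-\phi^y(z)>0$ for all $(a,r)\in\operatorname{epi}(\phi^y)^*$. So in any convergent sequence $\tau_i(a_i,r_i)$ with $\tau_i\ge0$ and $(a_i,r_i)$ in this epigraph, the $\tau_i$ are bounded. The limit lies in the cone generated by the epigraph or in its recession cone. The recession cone is $\{0\}\times[0,\infty)$ because $\phi^y$ is finite. Thus $\mathcal K$ is closed.

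If instead $x$ is a sharp zero, then $0\in\operatorname{int}\partial\phi^y(x)$. The epigraph of $(\phi^y)^*$ lies in the half-space $\{(a,r)\mid r\ge\langle a,x\rangle\}$, and it contains $(a,\langle a,x\rangle)$ for all small $a$. So $\mathcal K$ is this closed half-space. Hence (R) implies (CQ), which implies Lagrange-type duality by Theorem 1.

Assume Lagrange-type duality, and let $h(x)=0$. We claim that, for $y\in Y$,

$$
0\in\partial\phi^y(x)\quad\Longrightarrow\quad0\in\operatorname{int}\partial\phi^y(x). \tag{11}
$$

If $0\in\partial\phi^y(x)$, then by (10) some convex combination $\psi$ of the active $\phi_j^y$ attains its minimum $0$ at $x$. Since $\psi$ is strictly convex, for each $\rho>0$ there is $\kappa>0$ with $\psi(z)\ge\kappa|z-x|$ whenever $|z-x|\ge\rho$. Therefore, for every $c\in\mathbb R^n$,

$$
\inf_z\{\langle c,z\rangle+\tau\psi(z)\}\to\langle c,x\rangle\qquad(\tau\to\infty).
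$$

Take $f_0=\langle c,\cdot\rangle$ and $g_0=0$. Attainment of the dual maximum gives $\lambda\ge0$ with

$$
\langle c,z-x\rangle+\sum_j\lambda_j\phi_j^y(z)\ge0\qquad\text{for all } z.
$$

Hence $-c\in(\sum_j\lambda_j)\,\partial\phi^y(x)$. As $c$ is arbitrary, (11) follows.

By (11), the continuous function

$$
y\mapsto\min_{|d|=1}(\phi^y)'(x;d)=\min_{|d|=1}\ \max_{j\in J_\Sigma(x)}\{f_j'(x;d)-\langle y_j,d\rangle\}
$$

has no zero on the convex set $Y$, so its sign is constant. If it is negative, then $0\notin M_\Sigma(x)$ by (10). If it is positive, fix $d\ne0$ and choose $y\in Y$ with $\langle y_j,d\rangle=g_j'(x;d)$ for all $j$. Then $h'(x;d)=(\phi^y)'(x;d)>0$, so $x$ is sharp. This proves (R). □
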